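\documentclass[12pt]{amsart}

\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{construction}{Construction}

\providecommand{\pre}{\mathrm{Pre}}
\providecommand{\suf}{\mathrm{Suf}}
\providecommand{\bd}[1]{\boldsymbol{#1}}
\providecommand{\eps}{\varepsilon}

\begin{document}
\title[Variable-length comma-free codes]{On the size and average length of variable-length comma-free codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 94A45; Secondary 68R15}
\keywords{comma-free code, non-overlapping code, variable-length, Kraft sum}

\begin{abstract}
A code is comma-free if no codeword occurs strictly inside the concatenation of two codewords. Non-overlapping codes form a subclass, and for them Wang and Wang proved that allowing all lengths up to $n$ gives no more codewords than length $n$ alone. We show that this theorem does not extend to comma-free codes. For a fixed alphabet size $q\ge2$ and $n\to\infty$, the largest comma-free code with lengths at most $n$ has $(\frac{q}{q-1}+o(1))q^n/n$ codewords, whereas a code of fixed length $n$ has at most $q^n/n$. In fact, for every $\eps>0$ and all large $n$, a single comma-free code has at least $(1-\eps)q^\ell/\ell$ codewords of each length $\ell$ between $n-\delta\sqrt n$ and $n$, where $\delta=\delta(q,\eps)>0$. The order $\sqrt n$ is best possible. For fixed $q$, we also determine the minimum average length of a comma-free code of size $M$, up to $o(1)$ as $M\to\infty$.
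\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}
{\em Comma-free codes} were proposed as a model of the genetic code~\cite{CGO57}, and their mathematical study began with Golomb, Gordon and Welch~\cite{GGW58}. A code $S$ is comma-free if no codeword occurs strictly inside the concatenation of two codewords. A receiver that joins a stream of codewords at an arbitrary moment is then synchronized as soon as it sees one codeword. An important subclass consists of the {\em non-overlapping codes}, also called strong comma-free codes. In these, no nontrivial prefix of a codeword is a suffix of a codeword, and no codeword contains another one.

Let $W(n,q)$ and $C(n,q)$ be the largest sizes of $q$-ary comma-free and non-overlapping codes of fixed length $n$, respectively. It was shown in~\cite{GGW58} that
\begin{equation}\label{eqn-ggw}
  W(n,q)\le P(n,q):=\frac1n\sum_{d\mid n}\mu(d)q^{n/d}\le\frac{q^n}{n},
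\end{equation}
and Eastman~\cite{Eastman65} proved that $W(n,q)=P(n,q)$ for odd $n$. For non-overlapping codes, Blackburn~\cite{Blackburn26} recently sharpened the bound of Levenshtein~\cite{Leven70} and obtained $C(n,q)=(\frac{q-1}{eq}+o(1))q^n/n$ for fixed $q$.

If all lengths up to $n$ are allowed, the size of a non-overlapping code is at most $\sum_{i\le n}C(i,q)$~\cite{Bilotta17}. Wang and Wang~\cite{WW24} replaced this sum by its last term. They padded the short codewords with suffixes of codewords, and showed that the padded code is still non-overlapping. They also raised the problem of minimizing the average length for a given size. Their theorem invites the question whether variable length is useless for synchronization from one codeword in general, or only when all overlaps are forbidden. Let $V(n,q)$ be the largest size of a comma-free code with lengths at most $n$. The immediate bounds are
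\begin{equation}\label{eqn-trivial}
  W(n,q)\le V(n,q)\le\sum_{i=2}^n W(i,q)\le\Big(\frac{q}{q-1}+o(1)\Big)\frac{q^n}{n},
\end{equation}
and the analogue of the theorem of Wang and Wang would be equality on the left. Comma-free codes with several word lengths appear in~\cite{Scholtz69,Llewellyn85}. Terminology varies between authors, and we use the definition from formal language theory (see, e.g.,~\cite{CKS11}). For the larger class of circular codes, all possible length distributions are known~\cite[Chapter~7]{BPR10}. To our knowledge, however, the asymptotic value of $V(n,q)$ has not been determined, and no comma-free codes exceeding $q^n/n$ by a constant factor have been given.

In this paper, we prove that for fixed $q$ and $n\to\infty$ it is the right-hand side of Eq.~\eqref{eqn-trivial} that is attained. In particular, variable length asymptotically at least doubles the size of the best binary code. This follows from a stronger statement: one comma-free code can come within a factor $1-\eps$ of the bound~\eqref{eqn-ggw} at $\Omega_{q,\eps}(\sqrt n)$ consecutive lengths ending at $n$. A Kraft-type inequality shows that $\sqrt n$ is the right order. As a further consequence, we solve the average length problem of~\cite{WW24} for comma-free codes over a fixed alphabet, up to an additive $o(1)$.

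Section~\ref{sec-pre} fixes the notation. Section~\ref{sec-size} contains the construction and determines $V(n,q)$ asymptotically. Section~\ref{sec-avg} treats the average length and the Kraft sum, and Section~\ref{sec-con} closes with some open questions.

\section{Preliminaries}\label{sec-pre}
Let $q\ge2$ and $\mathbb{Z}_q=\{0,1,\dots,q-1\}$. In all asymptotic statements $q$ is fixed. A code $S$ is a set of words over $\mathbb{Z}_q$ of length at least $2$, and $S_i$ is the set of its codewords of length $i$. Concatenation is written as juxtaposition. As in~\cite{WW24}, $\pre(\bd w,k)$ and $\suf(\bd w,k)$ are the prefix and the suffix of $\bd w$ of length $k$. The sets $\pre(\bd w)$ and $\suf(\bd w)$ consist of these words for $0<k<|\bd w|$.

A word $\bd w=w_0\cdots w_{\ell-1}$ has the {\em points} $0,1,\dots,\ell$, where the point $x$ comes after $x$ symbols. We write $\bd w[x,x')=w_x\cdots w_{x'-1}$ for the subword between two points, and use the same notation for two-sided infinite sequences.

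\begin{definition}[Comma-free codes]
A code $S$ is {\em comma-free} if there are no $\bd u,\bd v,\bd w\in S$ and nonempty words $\bd p,\bd s$ such that $\bd u\bd v=\bd p\bd w\bd s$.
\end{definition}

The following reformulation will be used throughout.

\begin{lemma}\label{lem-def}
A code $S$ is comma-free if and only if
\begin{enumerate}
\item[1)] no codeword equals $\bd y\bd y'$ with $\bd y\in\suf(\bd u)$, $\bd y'\in\pre(\bd v)$ and $\bd u,\bd v\in S$;
\item[2)] no codeword is a proper subword of a codeword.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bd u\bd v=\bd p\bd w\bd s$ with $\bd p,\bd s$ nonempty. If this occurrence of $\bd w$ meets both $\bd u$ and $\bd v$, then 1) fails, and otherwise 2) fails. Conversely, a codeword as in 1) lies strictly inside $\bd u\bd v$, and a proper subword of $\bd u$ has an occurrence strictly inside $\bd u\bd u$.
\end{proof}

A code is non-overlapping if it satisfies 2) and $\pre(\bd u)\cap\suf(\bd v)=\emptyset$ for all codewords $\bd u,\bd v$. By Lemma~\ref{lem-def}, every such code is comma-free.

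\section{The maximum size of variable-length comma-free codes}\label{sec-size}

To approach the bound~\eqref{eqn-ggw} at length $\ell$, we have to cut almost every cyclic word of length $\ell$ open into a codeword. Different lengths compete with each other. A cyclic word of length $n$ that contains a shorter codeword cannot be used. Yet if $|S_{n-1}|$ is close to $q^{n-1}/n$, then a random cyclic word of length $n$ contains about one codeword of length $n-1$ on average. These occurrences must therefore be concentrated in a small fraction of the cyclic words.

We achieve this through the rule that chooses the cut. The rule selects one nonzero coordinate of a binary vector, and the value $0$ stands for failure. It resembles the tree algorithms used for collision resolution~\cite{Cap79}. What matters here is property (b).

\begin{lemma}\label{lem-select}
For every $0<\eta<1$, there are an integer $N\ge1$ and a function $\chi:\{0,1\}^N\to\{0,1,\dots,N\}$ with the following properties.
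\begin{enumerate}
\item[(a)] If $\chi(\xi)=j>0$, then $\xi_j=1$.
\item[(b)] Let $\chi(\xi)=j$ and $\chi(\xi')=j'$ with $0<j<j'$. If $\xi_i=\xi'_i$ for all $i<j$ and all $i>j'$, then $\xi_{j'}=\xi'_j=0$.
\item[(c)] If the $\xi_i$ are independent and each equals $1$ with the same probability $\pi\in[\eta/2,\eta]$, then $\Pr(\chi(\xi)=0)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\lceil4/\eta^2\rceil$, $N_0=0$ and $N_d=b+(b-1)N_{d-1}$. We define $\chi_d$ on $\{0,1\}^{N_d}$ recursively, starting from $\chi_0=0$. Arrange the $N_d$ coordinates from left to right as $b$ single coordinates, called {\em probes}, with a {\em segment} of $N_{d-1}$ coordinates between any two consecutive probes.
\begin{itemize}
\item If all probes are zero, then $\chi_d$ fails.
\item If exactly one probe is nonzero, then $\chi_d$ selects it.
\item Otherwise, apply $\chi_{d-1}$ to the segment directly after the first nonzero probe. Then $\chi_d$ selects the coordinate selected there, and fails if $\chi_{d-1}$ fails.
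\end{itemize}
Property (a) is clear. We prove (b) by induction on $d$. It is vacuous for $d=0$, and for $d\ge1$ there are four cases.

\begin{itemize}
\item Case (i): $j$ and $j'$ are probes. Each of $\xi,\xi'$ has exactly one nonzero probe, so $\xi_{j'}=\xi'_j=0$.

\item Case (ii): only $j$ is a probe. The second nonzero probe of $\xi'$ comes after $j'$, so it is nonzero in $\xi$ too. Then $\xi$ has two nonzero probes, and this case cannot occur.

\item Case (iii): only $j'$ is a probe. The first nonzero probe of $\xi$ comes before $j$, so it is nonzero in $\xi'$ too. This case cannot occur either.

\item Case (iv): neither is a probe. The first nonzero probe of $\xi$ comes before $j$, so it is also the first nonzero probe of $\xi'$. Hence $\chi_{d-1}$ is applied to the same segment for both vectors, and the induction hypothesis gives the claim.
\end{itemize}

For (c), let $p_0=(1-\pi)^b$ and $p_1=b\pi(1-\pi)^{b-1}$. The segments are independent of the probes, so the failure probability $f_d$ satisfies $f_0=1$ and $f_d=p_0+(1-p_0-p_1)f_{d-1}$. Therefore
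\[
 f_d\le\frac{p_0}{p_0+p_1}+(1-p_0-p_1)^d\le\frac1{b\pi}+\big(1-(1-\eta)^b\big)^d .
\]
The first term is at most $\eta/2$, and so is the second for some $d\ge1$ depending only on $\eta$. Take $N=N_d$ and $\chi=\chi_d$.
\end{proof}

We now set the parameters. Fix $0<\eps<1$, put $\eta=\eps/30$, take $N$ and $\chi$ from Lemma~\ref{lem-select}, and put $\gamma=\eta/(200N)$. Up to the end of the proof of Theorem~\ref{thm-main}, $n$ is sufficiently large in terms of $q$ and $\eps$. Let $h$ be the largest integer with $q^{2h}\le\gamma n$, and let
\begin{gather*}
 K=\lfloor\gamma q^h\rfloor,\qquad t=\lfloor\eta q^{2h}\rfloor,\qquad \rho=3Nt,\\
 r=\lceil3\log_qn\rceil,\qquad m=\lfloor n/2\rfloor,\qquad g=\lfloor n/4\rfloor .
\end{gather*}
Then $K=\Theta(\sqrt n)$, $t=\Theta(n)$, $2h\le r\le t$, and $\rho\le3N\gamma n\le n/100$. Define the {\em blocks}
\[
 B_i=\{m+2it,\dots,m+(2i+1)t-1\},\qquad 1\le i\le N .
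\]
They lie in $[m+2t,m+\rho)$, and elements of different blocks differ by more than $t$.

Let $\bd a=0^{h-1}1$. Two different occurrences of $\bd a$ never overlap. A point $x$ is a {\em comma} of $\bd w$ if $h\le x\le|\bd w|-h$ and $\bd w[x-h,x+h)=\bd a\bd a$. Two different commas are at distance exactly $h$ or at least $2h$.

Order $\mathbb{Z}_q^r$ by putting the words that avoid $\bd a$ before those that contain it, and by using the lexicographic order within each of the two classes. A point $c$ is the {\em anchor} of $\bd w$ if $\bd w[c,c+r)$ is strictly smaller than the subword of length $r$ at every other position of $\bd w$. We then call this occurrence the {\em anchor window}. A word has at most one anchor, and a subword that covers the anchor window has that same anchor window. If $\bd w$ has anchor $c$, the {\em label} of its point $x$ is the residue of $x-c$ modulo $n$, taken in $\{0,\dots,n-1\}$. The modulus is $n$ whatever the length of $\bd w$.

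\begin{construction}\label{cons}
Let $S$ consist of all words $\bd w$ with $n-K\le|\bd w|\le n$ that satisfy the following conditions.
\begin{enumerate}
\item[C1)] $\bd w$ begins and ends with $\bd a$, and $\bd a$ occurs only once in each of $\pre(\bd w,K+h)$ and $\suf(\bd w,K+h)$.
\item[C2)] $\bd w$ has an anchor, and its anchor window avoids $\bd a$.
\item[C3)] The word $\pre(\bd w,g)$ does not have an anchor window within its first $2\rho$ symbols, and $\suf(\bd w,g)$ does not have one within its last $2\rho$ symbols.
\item[C4)] The labels of the points $0$ and $|\bd w|$ lie in one block $B_j$, no comma of $\bd w$ has its label in $B_j$, and $\chi(\xi(\bd w))=j$. Here $\xi_j(\bd w)=1$, and for $i\ne j$ we put $\xi_i(\bd w)=1$ if and only if some comma of $\bd w$ has its label in $B_i$.
\end{enumerate}
\end{construction}

Marking word boundaries by a fixed pattern goes back to Gilbert~\cite{Gilbert60}. Here the pattern $\bd a\bd a$ is shared between two neighbouring codewords, and it may also occur many times inside a codeword. The anchor is a minimizer in the sense of~\cite{SWA03,RHHMY04}. It gives two codewords with a long overlap a common system of coordinates, and in these coordinates $\chi$ rules out the false boundaries.

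Let $\bd w\in S$ have length $\ell$ and anchor $c$. By C4) we have $c>0$, so the point $x$ has label $x-c$ if $x\ge c$, and label $n+x-c$ if $x<c$. Moreover $m+2t\le\ell-c\le n-c<m+\rho$, which gives
\begin{equation}\label{eqn-centre}
 \min\{c,\ \ell-c-r\}\ge m-\rho,\qquad \max\{c+r,\ \ell-c\}\le m+\rho .
\end{equation}
Thus the anchor window has at least $m-\rho$ symbols on each side, and it is covered by the prefix and by the suffix of length $m+\rho$.

\begin{lemma}\label{lem-overlap}
Let $\bd u,\bd v\in S$ and $\bd y\in\suf(\bd u)\cap\pre(\bd v)$. Suppose that the suffix $\bd y$ of $\bd u$ covers the anchor window of $\bd u$, and that the prefix $\bd y$ of $\bd v$ covers that of $\bd v$. Then the point where $\bd y$ begins is not a comma of $\bd u$, and the point where $\bd y$ ends is not a comma of $\bd v$.
\end{lemma}

\begin{proof}
Superpose $\bd u$ and $\bd v$ along $\bd y$. Their anchors coincide, since each is the anchor of $\bd y$. We describe points by their signed offset from this anchor, so that in both words the label is the offset modulo $n$. Let $\bd u$ run from offset $\alpha-n$ to $\beta$, and $\bd v$ from $\alpha'-n$ to $\beta'$. Then $\bd y$ runs from $\alpha'-n$ to $\beta$. By C4), $\alpha,\beta\in B_j$ and $\alpha',\beta'\in B_{j'}$, where $j=\chi(\xi(\bd u))$ and $j'=\chi(\xi(\bd v))$. As $\alpha<\alpha'$ and $\beta<\beta'$, we have $j\le j'$. In either word, the points of negative offset have labels at least $\alpha$, and the other points have labels at most $\beta'$.

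It follows that for $i<j$, a point with label $s\in B_i$ has offset $s$, where $h\le s\le\beta-t$. For $i>j'$, a point with label $s\in B_i$ has offset $s-n$, where $\alpha'+t\le s\le n-h$. In both cases the $2h$ symbols around the point belong to $\bd y$. Hence $\xi_i(\bd u)=\xi_i(\bd v)$ for all $i<j$ and all $i>j'$.

The point where $\bd y$ begins has label $\alpha'\in B_{j'}$. If it were a comma of $\bd u$, then C4) would give $j\ne j'$ and $\xi_{j'}(\bd u)=1$. The point where $\bd y$ ends has label $\beta\in B_j$. If it were a comma of $\bd v$, then C4) would give $j\ne j'$ and $\xi_j(\bd v)=1$. Both conclusions contradict Lemma~\ref{lem-select}(b).
\end{proof}

\begin{theorem}\label{thm-cf}
The code $S$ of {\rm Construction~\ref{cons}} is comma-free.
\end{theorem}

\begin{proof}
We check the two conditions of Lemma~\ref{lem-def}. Suppose that $\bd w=\bd p\bd u\bd s$ with $\bd u,\bd w\in S$. Then $|\bd p|,|\bd s|\le K$. Since $\bd u$ begins and ends with $\bd a$, condition C1) for $\bd w$ forces $\bd p$ and $\bd s$ to be empty. This proves 2).

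Next suppose that $\bd w=\bd y\bd y'$, where $\bd y\in\suf(\bd u)$, $\bd y'\in\pre(\bd v)$ and $\bd u,\bd v,\bd w\in S$. If $\bd y$ or $\bd y'$ were shorter than $h$, it would lie in $\pre(\bd a)\cap\suf(\bd a)=\emptyset$. So $\bd y$ ends with $\bd a$ and $\bd y'$ begins with $\bd a$, which means that the point $|\bd y|$ is a comma of $\bd w$. Since $r\ge2h$, a subword of length $r$ that meets both $\bd y$ and $\bd y'$ contains $\bd a$. By C2), only two cases remain.

\begin{itemize}
\item Case (i): the anchor window of $\bd w$ lies in $\bd y$.

By Eq.~\eqref{eqn-centre}, at least $m-\rho\ge g$ symbols precede this window. If $|\bd y|<m+\rho$, the window lies within the last $2\rho$ symbols of $\bd y$. It is then the anchor window of $\suf(\bd y,g)=\suf(\bd u,g)$, contrary to C3) for $\bd u$. If $|\bd y|\ge m+\rho$, then by Eq.~\eqref{eqn-centre} the suffix $\bd y$ covers the anchor window of $\bd u$. Lemma~\ref{lem-overlap} for the pair $\bd u,\bd w$ now says that $|\bd y|$ is not a comma of $\bd w$, a contradiction.

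\item Case (ii): the anchor window of $\bd w$ lies in $\bd y'$.

At least $m-\rho\ge g$ symbols follow this window. If $|\bd y'|<m+\rho$, it lies within the first $2\rho$ symbols of $\pre(\bd y',g)=\pre(\bd v,g)$, contrary to C3) for $\bd v$. Otherwise $\bd y'$ covers the anchor window of $\bd v$, and Lemma~\ref{lem-overlap} for the pair $\bd w,\bd v$ again says that $|\bd y|$ is not a comma of $\bd w$.
\end{itemize}
Therefore 1) holds as well.
\end{proof}

Counting the codewords gives our main result.

\begin{theorem}\label{thm-main}
For all $q\ge2$ and $0<\eps<1$, there is a $\delta>0$ such that the following holds for all sufficiently large $n$. There is a $q$-ary comma-free code $S$ with all lengths in $[n-\delta\sqrt n,\,n]$ such that
\[
 |S_\ell|\ge(1-\eps)\frac{q^\ell}{\ell}
\]
for every integer $\ell$ in this interval.
\end{theorem}

\begin{proof}
Put $\delta=\gamma^{3/2}/q$. Since $q^{2h+2}>\gamma n$, we have $K\ge\lfloor\delta\sqrt n\rfloor$. A subset of a comma-free code is comma-free, so it suffices to prove the inequality for the code of Construction~\ref{cons} and $\ell=n-k$ with $0\le k\le K$. All $o(1)$ terms below are uniform in $k$.

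Let $\bd z=(z_x)_{x\in\mathbb{Z}}$ have period $\ell$, where $z_0,\dots,z_{\ell-1}$ are independent and uniform in $\mathbb{Z}_q$. Let $A$ be the event that $\bd z[0,r)$ avoids $\bd a$ and is strictly smaller than $\bd z[x,x+r)$ for all $0<x<\ell$. Put $\xi_i=1$ if $B_i$ contains a comma of $\bd z$, and $\xi_i=0$ otherwise. Let $G$ be the event that the following four statements hold.
\begin{enumerate}
\item[G1)] $j=\chi(\xi)$ is positive, and $B_j$ contains exactly one comma.
\item[G2)] No comma is within distance $K$ of the first or the last element of a block.
\item[G3)] For every comma $x$ in a block, $\bd a$ occurs only once in each of $\bd z[x-K-h,x)$ and $\bd z[x,x+K+h)$.
\item[G4)] Each of $\bd z[m+\rho-g,m-2\rho)$ and $\bd z[m+3\rho,m+g)$ has a subword of length $r$ that is smaller than or equal to all subwords of length $r$ of $\bd z[m-2\rho,m+3\rho)$.
\end{enumerate}

\smallskip\noindent
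{\em Step 1: $|S_\ell|\ge q^\ell\Pr(A\cap G)$.}
Suppose that $A$ and $G$ hold. Let $\beta$ be the comma in $B_j$, and put $\bd w=\bd z[\beta,\beta+\ell)$. By G3) and periodicity, $\bd w$ satisfies C1). By $A$, it satisfies C2) with anchor $\ell-\beta$. Since $m\le\beta<m+\rho$, the words $\suf(\bd w,g)=\bd z[\beta-g,\beta)$ and $\pre(\bd w,g)=\bd z[\beta,\beta+g)$ cover the first and the second word in G4), respectively. The third word in G4) covers $\bd z[\beta-2\rho,\beta+2\rho)$. This gives C3).

The first and last points of $\bd w$ have labels $\beta+k$ and $\beta$. Different commas are at distance at least $h$, so the commas of $\bd w$ correspond exactly to the commas $x\ne\beta$ of $\bd z$ with $0\le x<\ell$. The label of such a comma is $x$ if $x<\beta$, and $x+k$ if $x>\beta$. By G2), for every comma $x$ of $\bd z$ and every $i$, we have $x\in B_i$ if and only if $x+k\in B_i$. Hence both end labels lie in $B_j$, no comma of $\bd w$ has its label there, and $\xi(\bd w)=\xi$. This gives C4), so $\bd w\in S_\ell$. We can recover $\bd z$ by reading $\bd w$ cyclically from its anchor, and the claim follows.

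\smallskip\noindent
{\em Step 2: $\Pr(A)\ge(1-o(1))/\ell$.}
Two subwords of length $r$ at distance $d$, where $0<d\le\ell/2$, lie in a stretch of $d+r\le\ell$ independent symbols. Revealing these from left to right shows that the two subwords are equal with probability $q^{-r}$. Thus, with probability at least $1-\ell^2q^{-r}-rq^{-h}=1-o(1)$, the words $\bd z[x,x+r)$ for $0\le x<\ell$ are distinct and $\bd z[0,r)$ avoids $\bd a$. In that case the smallest of them avoids $\bd a$, so one of the $\ell$ shifts of $\bd z$ satisfies $A$. All shifts have the same distribution, which proves the claim.

\smallskip\noindent
{\em Step 3: $G$ fails with probability at most $3\eta$.}
Let $Y_i$ be the number of commas in $B_i$. Since $t\ge2h$, the $Y_i$ are independent and identically distributed. We have $\mathbb{E}Y_i=tq^{-2h}$, which is at most $\eta$ and tends to $\eta$. Two commas are at distance $h$ or at least $2h$, so
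\[
 \mathbb{E}\binom{Y_i}{2}\le tq^{-3h}+\frac{t^2}{2}q^{-4h}\le\frac{\eta^2}{2}+o(1).
\]
The probability $\pi=\Pr(Y_i\ge1)$ lies between $\mathbb{E}Y_i-\mathbb{E}\binom{Y_i}{2}$ and $\mathbb{E}Y_i$, and hence in $[\eta/2,\eta]$. By Lemma~\ref{lem-select}(c), $\chi(\xi)=0$ with probability at most $\eta$. Condition on any value of $\xi$ with $\chi(\xi)=j>0$. By Lemma~\ref{lem-select}(a) and independence, the conditional probability of $Y_j\ge2$ is $\Pr(Y_j\ge2)/\pi\le\eta+o(1)$. So G1) fails with probability at most $2\eta+o(1)$.

Statement G2) fails with probability at most $2N(2K+1)q^{-2h}=o(1)$. A failure of G3) requires a comma at one of $Nt$ points, together with a third occurrence of $\bd a$ at one of at most $2K$ positions. The three occurrences are disjoint, so this has probability at most $2NtKq^{-3h}\le2N\gamma$.

Each of the first two words in G4) has length $g-3\rho\ge n/5$, and so contains $s=\lfloor n/(25\rho)\rfloor$ disjoint pieces of length $5\rho$. These pieces and the third word in G4) are independent and identically distributed. By symmetry, the probability that the third word has a subword of length $r$ strictly smaller than all those of the $s$ pieces is at most $1/(s+1)\le25\rho/n\le75N\gamma$. So G4) fails with probability at most $150N\gamma$. The four bounds add up to $2\eta+152N\gamma+o(1)\le3\eta$.

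\smallskip\noindent
{\em Step 4: combining the estimates.}
Let $A'\supseteq A$ be the event that $\bd z[0,r)$ is strictly smaller than $\bd z[x,x+r)$ for all $0<|x|\le n/8$. Two shifts of $\bd z$ that both satisfy $A'$ are more than $n/8$ apart. Hence at most $8$ of the $\ell$ shifts satisfy it, and $\Pr(A')\le8/\ell$. The event $A'$ depends only on the $z_x$ with $-n/8\le x<n/8+r$, and $G$ only on those with $n/5\le x\le4n/5$. These ranges are disjoint modulo $\ell$, so $A'$ and $G$ are independent. Therefore
\[
 \Pr(A\cap G)\ge\Pr(A)-\Pr(A')\big(1-\Pr(G)\big)\ge\frac{1-24\eta-o(1)}{\ell}\ge\frac{1-\eps}{\ell},
\]
and Step 1 completes the proof.
\end{proof}

\begin{theorem}\label{thm-size}
For fixed $q\ge2$ and $n\to\infty$,
\[
 V(n,q)=\Big(\frac{q}{q-1}+o(1)\Big)\frac{q^n}{n}.
\]
In particular, $V(n,q)\ge(\frac{q}{q-1}-o(1))W(n,q)$.
\end{theorem}

\begin{proof}
The upper bound is Eq.~\eqref{eqn-trivial}. For every $0<\eps<1$ and all large $n$, Theorem~\ref{thm-main} gives
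\[
 V(n,q)\ge(1-\eps)\frac{q^n}{n}\sum_{0\le k\le\delta\sqrt n}q^{-k},
\]
and the sum tends to $q/(q-1)$. The last assertion follows from Eq.~\eqref{eqn-ggw}.
\end{proof}

So no padding procedure, or any other method, can turn all comma-free codes with lengths at most $n$ into equally large ones of length $n$, once $n$ is large in terms of $q$. Some condition of this kind is needed, as the following observation shows.

\begin{proposition}\label{prop-largeq}
If $q\ge2n-1$, then $V(n,q)\le P(n,q)$. If in addition $n$ is odd, then $V(n,q)=W(n,q)$.
\end{proposition}

\begin{proof}
There are $nP(n,q)$ primitive words of length $n$, that is, words with $n$ distinct cyclic shifts. Let $S$ be comma-free with lengths at most $n$. The cyclic shifts of the codewords in $S_n$ are $n|S_n|$ distinct primitive words. A shorter codeword $\bd w$ is a prefix of at least $q-n+1\ge n$ primitive words of length $n$: extend it to length $n-1$, and append a symbol that has not yet appeared. By Lemma~\ref{lem-def}, different codewords have different extensions. Also, $\bd w$ does not occur in $\bd u\bd u$ for any $\bd u\in S_n$, so no extension is a cyclic shift of such a $\bd u$. Hence $n|S|\le nP(n,q)$. The second assertion follows from Eastman's theorem.
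\end{proof}

\section{The minimum average length and the Kraft sum}\label{sec-avg}

We turn to the second problem of~\cite{WW24}, now for comma-free codes. Let $L(M,q)$ be the minimum average length of a $q$-ary comma-free code with $M$ codewords. For $n\ge2$, put
\[
 T_n=\frac{q^{n+1}}{(q-1)n}.
\]
This sequence is increasing, and $T_n/T_{n-1}$ tends to $q$ from below. Summing geometric series gives
\begin{equation}\label{eqn-sums}
 \sum_{i=2}^{n}\frac{q^i}{i}=(1+o(1))T_n,\qquad
 \sum_{i=2}^{n}(n-i)\frac{q^i}{i}=(1+o(1))\frac{T_n}{q-1}.
\end{equation}
Both estimates remain true if only the last $k(n)$ terms are kept, provided that $k(n)\to\infty$.

\begin{theorem}\label{thm-avg}
Fix $q\ge2$, and define $n$ by $T_{n-1}<M\le T_n$. As $M\to\infty$,
\[
 L(M,q)=n-\frac{T_n}{(q-1)M}+o(1).
\]
\end{theorem}

\begin{proof}
If $S$ has size $M$ and average length $L$, then $M(n-L)=\sum_i(n-i)|S_i|$. For a comma-free code, Eqs.~\eqref{eqn-ggw} and~\eqref{eqn-sums} bound this sum above by $(1+o(1))T_n/(q-1)$. Since $T_n/M\le q$, the lower bound follows.

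For the upper bound, fix $0<\eps<1/3$ and apply Theorem~\ref{thm-main} with $n+1$ in place of $n$. The resulting code has at least $(1-\eps-o(1))T_{n+1}>M$ codewords, and at least $(1-\eps-o(1))T_n$ of them have length at most $n$. Choose $\lfloor(1-\eps)q^i/i\rfloor$ codewords of each available length $i<n$. Their number is $(1-\eps+o(1))T_{n-1}<M$. Add codewords of length $n$, and then if necessary of length $n+1$, until $M$ have been chosen. By Eq.~\eqref{eqn-sums} this is possible, and at most $(\eps+o(1))T_n$ codewords of length $n+1$ are needed. The chosen code satisfies
\[
 M(n-L)\ge(1-\eps-o(1))\frac{T_n}{q-1}-(\eps+o(1))T_n .
\]
Hence $L\le n-T_n/((q-1)M)+2q\eps+o(1)$, and $\eps$ was arbitrary.
\end{proof}

If only the average length is bounded by $n$, the factor in Theorem~\ref{thm-size} is squared. For binary codes it becomes $4$.

\begin{corollary}\label{cor-avg}
For fixed $q\ge2$ and integers $n\to\infty$, the largest size of a finite $q$-ary comma-free code with average length at most $n$ is
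\[
 \bigg(\Big(\frac{q}{q-1}\Big)^2+o(1)\bigg)\frac{q^n}{n}.
\]
\end{corollary}

\begin{proof}
The stated quantity is $(1+o(1))T_{n+1}/(q-1)$. If the average length is at most $n$, then $|S|\le\sum_i(n+1-i)|S_i|$, and Eqs.~\eqref{eqn-ggw} and~\eqref{eqn-sums} give the upper bound. Conversely, fix $\theta$ with $(q-1)/q<\theta<1$, and let $M=\lfloor\theta T_{n+1}/(q-1)\rfloor$. For large $n$ we have $T_n<M\le T_{n+1}$, and Theorem~\ref{thm-avg} gives $L(M,q)=n+1-1/\theta+o(1)<n$.
\end{proof}

It remains to show that the range of lengths in Theorem~\ref{thm-main} has the right order. The proof counts disjoint events, in the spirit of the counting bound for non-overlapping codes in~\cite{Blackburn15}, but it uses pairs of codewords.

\begin{theorem}\label{thm-kraft}
Every $q$-ary comma-free code $S$ satisfies
\[
 \Big(\sum_{\bd u\in S}q^{-|\bd u|}\Big)\Big(\sum_{\bd w\in S}|\bd w|\,q^{-|\bd w|}\Big)\le1 .
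\]
\end{theorem}

\begin{proof}
Let $\bd z$ be a two-sided sequence of independent uniform symbols. For $\bd u,\bd w\in S$ and $0\le i<|\bd w|$, consider the event that $\bd z[-i-|\bd u|,-i+|\bd w|)=\bd u\bd w$. The probabilities of these events add up to the left-hand side, so it suffices to show that the events are disjoint.

Suppose that those for $(\bd u,\bd w,i)$ and $(\bd u',\bd w',i')$ both occur, with $i\ge i'$. If $i=i'$, then condition 2) of Lemma~\ref{lem-def} gives $\bd u=\bd u'$ and $\bd w=\bd w'$. If $i>i'$, the point $-i'$ splits $\bd w$ into nonempty words $\bd y$ and $\bd y'$. By condition 2), $|\bd y|<|\bd u'|$ and $|\bd y'|<|\bd w'|$. So $\bd y\in\suf(\bd u')$ and $\bd y'\in\pre(\bd w')$, contrary to condition 1).
\end{proof}

\begin{corollary}\label{cor-kraft}
Let $q\ge2$ be fixed.
\begin{enumerate}
\item[1)] Let $\theta>0$. If a comma-free code has $|S_\ell|\ge\theta q^\ell/\ell$ for $k$ different lengths $\ell\le n$, then $k\le\sqrt n/\theta$.
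\item[2)] The supremum of the Kraft sum $\sum_{\bd w\in S}q^{-|\bd w|}$ over comma-free codes with all lengths at least $n$ is $\Theta(n^{-1/2})$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In 1), the two factors in Theorem~\ref{thm-kraft} are at least $\theta k/n$ and $\theta k$. In 2), the second factor is at least $n$ times the first, so the Kraft sum is at most $n^{-1/2}$. Theorem~\ref{thm-main}, with $\eps=1/2$ and $2n$ in place of $n$, gives a code with Kraft sum at least $\delta\sqrt{2n}/(4n)$. For large $n$, all its lengths are at least $n$.
\end{proof}

For comparison, two occurrences of codewords of a non-overlapping code cannot cover the same symbol of $\bd z$, so such a code satisfies $\sum_{\bd w}|\bd w|q^{-|\bd w|}\le1$. For these codes, the bound in 1) therefore drops to $1/\theta$, and the Kraft sum in 2) is at most $1/n$.

\section{Conclusion}\label{sec-con}
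The theorem of Wang and Wang does not survive the passage from non-overlapping to comma-free codes. Over a fixed alphabet, the sum of the fixed-length bounds is asymptotically attained. Relative to $q^n/n$, this gives a factor $q/(q-1)$ when the maximum length is $n$, and $(q/(q-1))^2$ when the average length is at most $n$.

The results are asymptotic. The number $N$ from Lemma~\ref{lem-select} is doubly exponential in $1/\eps$, so our proof applies only to very large $n$. It would be interesting to find the smallest $n$ with $V(n,2)>W(n,2)$, the rate of convergence in Theorem~\ref{thm-size}, and the best constant for the Kraft sum in Corollary~\ref{cor-kraft}.

\end{document}
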